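# Rényi Entropy as a Barrier: Sharp Self-Concordance and the Role of the Entropic Index in Continuous Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance bound of Rényi entropy Actor-Critic (RAC) does not involve the entropic index $\eta$. We ask what the index does control. Maximizing Rényi entropy at a fixed mean action defines a barrier on an $m$-dimensional convex action set, and we determine its self-concordance parameter. For $1<\eta\le2$, the worst case over action sets is, up to absolute constants,
$$m+m^2\big[(1+m(\eta-1))^{2(\eta-1)}-1\big].$$
For fixed $\eta$ this is $\Theta(m^{2\eta})$, and the simplex attains it. On a box the parameter is $\Theta(m)$ for all $1<\eta\le2$. For $\eta>2$ it is infinite on every polytope. For $1-\frac1{m+2}\le\eta<1$ it is at most $m$ on every convex body, which gives a continuum of optimal universal barriers. In contrast, the reward lost to regularization in convex control problems has a sharp bound that is free of $\eta$.

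## 1 Introduction

Maximum entropy reinforcement learning (RL) keeps a policy random by rewarding its entropy (Haarnoja et al., 2018). Chen and Peng (2019) extended soft policy iteration to general entropies in continuous action spaces. One of their algorithms, RAC, uses Rényi entropy of index $\eta>1$.

Their analysis leaves the role of $\eta$ unexplained. For one-dimensional Gaussian policies and bell-shaped Q-functions, the index cancels from their performance bound. Yet it matters in their experiments, which compare $\eta=1.5$, $2$ and $2.5$ on box-shaped action sets.

We study the force that the entropy exerts on the mean action. A mean near the boundary leaves little room to randomize, so the entropy acts as a barrier. For Shannon entropy this is the entropic barrier of Bubeck and Eldan (2019), which is self-concordant with the best possible parameter. Lowering the temperature is then an interior-point method. Our question is: *for which indices does Rényi entropy give a self-concordant barrier, and with what parameter?*

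The answer separates the two inequalities that define such a barrier. The first-order inequality, which limits lost reward, holds with constant $m$ for every $\eta>1$. The third-order inequality, which limits how quickly the temperature can be changed, depends strongly on $\eta$. It has thresholds at $\eta-1\asymp1/m$ and at $\eta=2$.

## 2 Related Work

Nesterov and Nemirovskii (1994) showed that every convex body has a barrier with parameter $O(m)$, and that simplices and boxes require $m$. The value $m$ is attained by their universal barrier (Lee and Yue, 2021) and by the entropic barrier (Chewi, 2021). Chewi notes that he knows of no other optimal construction for general bodies. Abernethy and Hazan (2016) identified the central path of the entropic barrier with simulated annealing. Pafis (2026) extended Chewi's theorem to $s$-concave reference measures.

These results on the entropic barrier all concern $\eta=1$, where the Hessian is an inverse covariance matrix. For $\eta>1$ that identity fails. The Hessian becomes a difference of terms that can nearly cancel, and our main task is to control the cancellation. He, Saunderson and Fawzi (2025) construct barriers for epigraphs of quantum Rényi entropies, which is a different problem. To our knowledge, the self-concordance of the family considered here has not been studied.

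The reward lost to Shannon regularization is at most $m$ times the temperature for one linear objective on a convex body (Kalai and Vempala, 2006). It is also proportional to the temperature in linear-quadratic control (Wang et al., 2020). Proposition 2 extends the first bound to convex dynamic problems and to Rényi entropy.

We use the classical moment comparison of Berwald (1947) and Borell (1973); see also Fradelizi et al. (2020). The main technical ingredient is a stability property of this comparison, obtained from the log-convexity of its deficit.

## 3 Preliminaries

Throughout, $\lesssim$ and $\asymp$ hide absolute constants only.

### 3.1 Policy Improvement with Rényi Entropy

Let the action set $\mathbb A\subset\mathbb R^m$ be a convex body. For a density $\pi$ on $\mathbb A$, put
$$\mathcal H^\eta(\pi)=\frac1{1-\eta}\log\int_{\mathbb A}\pi^\eta .$$
At temperature $\alpha>0$, policy improvement maximizes $\mathbb E_{a\sim\pi}Q(s,a)+\alpha\mathcal H^\eta(\pi)$ in each state $s$. We take this maximum over all densities. Define the **Rényi barrier**
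$$F_\eta(x)=-\sup\{\mathcal H^\eta(\pi):\ \mathbb E_{a\sim\pi}a=x\},\qquad x\in\operatorname{int}\mathbb A .$$
If $Q(s,a)=\theta\cdot a$, the mean of the improved policy maximizes $\theta\cdot x-\alpha F_\eta(x)$. As $\alpha$ varies, it traces the central path of $F_\eta$.

### 3.2 Self-Concordance

A *barrier* is a function $F$ on $\operatorname{int}\mathbb A$ that tends to $+\infty$ at the boundary. Suppose $F$ is $C^2$ with positive definite Hessian, and write $F',F'',F'''$ for derivatives along a line $x+\lambda h$.

Let $\vartheta$ be the least constant with $F'^2\le\vartheta F''$ on all lines. Let $\kappa\in[0,\infty]$ be the least constant such that $(F'')^{-1/2}$ is $\kappa$-Lipschitz in $\lambda$ on all lines. For $C^3$ functions this means
$$|F'''|\le2\kappa\,(F'')^{3/2}.$$
The Lipschitz form is needed only to include $\eta\ge2$. The **parameter** of $F$ is
$$\nu=\kappa^2\vartheta .$$
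It is unchanged by scaling $F$. If $F$ is $C^3$ and $\nu<\infty$, then $\kappa^2F$ is a $\nu$-self-concordant barrier in the usual sense. Path following then halves the temperature in $O(\sqrt\nu)$ Newton steps. We write $\nu_\eta(\mathbb A)$ for the parameter of $F_\eta$.

## 4 Guarantees That Hold for Every Index

The first-order behavior of the barrier does not depend on $\eta$ (proof in Appendix A).

**Proposition 1.** *Let $\eta>1$. Then $F_\eta$ is a $C^2$ barrier with positive definite Hessian, and it is $C^3$ if $\eta<2$. On every convex body, $\vartheta\le m$. On simplices and boxes, $\vartheta=m$ and $\kappa\ge1$.*

There is a dynamic counterpart. Call a control problem *convex* if its state space is convex, its reward $R(s,a)$ is bounded and concave, and $s_{t+1}=f(s_t,a_t,\omega_t)$ with $f$ affine in $(s,a)$ and independent, identically distributed noise $\omega_t$. Let $J(\pi)$ be the expected reward with discount $\gamma$ from a fixed initial state, without the entropy bonus. The next statement is proved in Appendix B.

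**Proposition 2.** *In a convex control problem, let $\eta\ge1$ and let $\pi$ be a fixed point of policy improvement with bounded regularized value function. Then every policy $\pi^\circ$ satisfies*
$$J(\pi^\circ)-J(\pi)\le\frac{m\alpha}{1-\gamma}.$$
*For every $m$ and every $\eta>1$, equality occurs in some problem for all sufficiently small $\alpha$.*

Thus the cancellation of $\eta$ found by Chen and Peng is not special to Gaussian policies or to one dimension.

## 5 How the Index Governs Self-Concordance

### 5.1 General Action Sets

Our main result gives the worst-case parameter uniformly in dimension and index. Appendix C proves the upper bound and Appendix D the lower bound.

**Proposition 3.** *For all $m\ge1$ and $1<\eta\le2$,*
$$\sup_{\mathbb A\subset\mathbb R^m}\nu_\eta(\mathbb A)\ \asymp\ \nu_\eta(\text{simplex})\ \asymp\ m+m^2\big[(1+m(\eta-1))^{2(\eta-1)}-1\big].$$

Two regimes can be read from the formula.

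**Corollary 1.** *For fixed $\eta\in(1,2]$, the worst-case parameter is $\Theta(m^{2\eta})$. If $\eta\in(1,2]$ varies with $m$, the worst-case parameter is $O(m)$ if and only if $\eta-1=O(1/m)$.*

The cause is sparsity. Near a vertex of the simplex, the optimal policy is supported on a smaller simplex and is unaffected by the opposite facet. When the support reaches that facet, the curvature of the barrier changes abruptly.

### 5.2 Boxes

The action sets used in RAC's experiments behave much better, up to a sharp threshold (proof in Appendix E).

**Proposition 4.** *If $\mathbb A$ is a box and $1<\eta\le2$, then $m\le\nu_\eta(\mathbb A)\lesssim m$. If $\eta>2$, then $\nu_\eta(\mathbb A)=\infty$ for every polytope $\mathbb A$.*

For the three indices tested by Chen and Peng, with Shannon entropy for comparison, the parameters are as follows.

| Action set | Shannon | $\eta=1.5$ | $\eta=2$ | $\eta=2.5$ |
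|---|---|---|---|---|
| Box | $m$ | $\Theta(m)$ | $\Theta(m)$ | $\infty$ |
| Simplex | $m$ | $\Theta(m^3)$ | $\Theta(m^4)$ | $\infty$ |

### 5.3 Indices Below One

Just below the Shannon index, no constant is lost (proof in Appendix F).

**Proposition 5.** *If $1-\frac1{m+2}\le\eta<1$, then on every convex body $F_\eta$ is a smooth barrier with $\kappa\le1$ and $\vartheta\le m$. Different indices give different Hessians. If $0<\eta<1-\frac1{m+1}$, then $F_\eta$ is not an $m$-self-concordant barrier on a simplex or a box.*

At the left endpoint, $F_\eta$ is a slice of the entropic barrier of the cone over $\mathbb A$ (Bubeck and Eldan, 2019). Homogeneity alone gives the parameter $m+1$ for that slice.

## 6 Conclusions

Rényi entropy has the same worst-case cost in reward for every index above one, while the regularity of the induced barrier varies from optimal to absent. The results concern exact policy improvement. We ran no experiments and make no claim about neural or squashed Gaussian policies. It remains open whether the worst-case parameter is exactly $m$ for $\eta$ slightly above one.

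## Appendix A

Here we derive formulas for the derivatives of $F=F_\eta$ and prove Proposition 1. For $\eta>1$ put
$$r=\frac1{\eta-1},\qquad p=r+1 .$$
Let $G_r$ denote a Gamma variable of shape $r$ and scale one. We first recall the Berwald–Borell comparison.

**Lemma 1.** *Let $t\ge0$ have mean one and density proportional to $t^{r-1}g(t)$, with $r>0$.*

*(a) If $g$ is log-concave, then $\mathbb E\varphi(t)\le\mathbb E\varphi(G_r/r)$ for convex $\varphi$. For $\varphi(t)=t^2$, equality forces the laws to agree.*

*(b) If $g$ is the section volume function of an $m$-dimensional convex body, then*
$$\mathbb Et^2\le\frac{(r+1)(r+m)}{r(r+m+1)}.$$

*Proof.* In (a), compare with $G_r/r$. In (b), compare with a Beta$(r,m)$ variable rescaled to mean one, whose second moment is the stated bound.

The density of $t$ exceeds the comparison density on an interval and nowhere else. This follows from log-concavity in (a). In (b) it follows from concavity of $g^{1/(m-1)}$ on its support, or from constancy if $m=1$.

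If the densities differ, equality of means rules out a single sign change. Subtract from $\varphi$ its chord through the two endpoints of the interval. The remainder has the opposite sign to the difference of the densities. ∎

**Duality.** Identify affine functions $\ell$ with linear forms in $\hat a=(1,a)$. Let $\mathcal C$ be the cone generated by $\{1\}\times\mathbb A$, and put $\Phi(\ell)=p^{-1}\int_{\mathbb A}\ell_+^p$.

On $\{\ell:\max_{\mathbb A}\ell>0\}$, the function $\ell^j1_{\{\ell>0\}}$ depends continuously in $L^1(\mathbb A)$ on $(\ell,j)$ for $j>-1$. So on this set $\Phi$ is $C^2$, it is $C^3$ if $r>1$, and
$$D^2\Phi(\ell)=r\int_{\ell>0}\ell^{r-1}\hat a\hat a^{\mathsf T}\succ0 .$$

For $y\in\operatorname{int}\mathcal C$, the concave function $\ell(y)-\Phi(\ell)$ tends to $-\infty$ along every ray. It therefore has a maximizer, which is unique and is characterized by $\int\ell_+^r\hat a=y$. Call the maximum $\Psi(y)$.

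For $y=(1,x)$, Young's inequality shows that $\ell_+^r$ is the entropy maximizer with mean $x$. Consequently
$$F(x)=r\log\big(\eta\Psi(1,x)\big).$$
The inverse function theorem gives the asserted smoothness, and also continuity of $D^2F_\eta(x)$ in $\eta$. Hence **bounds on $\kappa$ for $\eta<2$ pass to $\eta=2$**. Rényi entropy of index $\eta>1$ is at most Shannon entropy, so $F$ dominates the entropic barrier and blows up at the boundary.

**Derivatives.** Along $x+\lambda h$ we have $D^2\Phi(\ell)\dot\ell=(0,h)$. For $\psi(\lambda)=\Psi(1,x+\lambda h)$, integrating over $\{\ell>0\}$ gives
$$\psi=\frac rp\int\ell^{p},\qquad\psi'=r\int\ell^r\dot\ell,\qquad\psi''=r\int\ell^{r-1}\dot\ell^2,\qquad\psi'''=-r(r-1)\int\ell^{r-2}\dot\ell^3 .$$
The last formula is used only where $\Phi$ is $C^3$.

Let $\mathbb E$ and $\|\cdot\|$ denote expectation and $L^2$ norm under the probability measure $\mu\propto\ell^{r-1}1_{\{\ell>0\}}$ on $\mathbb A$. Set
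$$t=\frac{\ell}{\mathbb E\ell},\quad w=\frac{\dot\ell}{\mathbb E\ell},\quad v=\operatorname{Var}t,\quad P=\frac p{1+v},\quad\delta=P-r,\quad c=\mathbb E[tw].$$
As $h$ varies, $w$ ranges over all affine functions with $\mathbb Ew=0$. Differentiating $r\log\psi$ gives
$$F'=rPc,\qquad F''=rP(\|w\|^2-Pc^2),\qquad F'''=-rP\,T(w),$$
where
$$T(w)=(r-1)\mathbb E[w^3/t]+3Pc\|w\|^2-2P^2c^3 .$$
The definitions and Lemma 1(b) give
$$Pv=1-\delta,\qquad\frac r{r+m}\le\delta\le1. \tag{1}$$

Write $w=\beta(t-1)+z$ with $\mathbb Ez=\mathbb E[tz]=0$, and put $\zeta=\|z\|$. Take $\beta=0$ if $v=0$. Then $c=\beta v$ and
$$F''=rP(\beta^2v\delta+\zeta^2),\qquad\frac{|F'''|}{2(F'')^{3/2}}=\frac{|T(w)|}{2\sqrt{rP}\,(\beta^2v\delta+\zeta^2)^{3/2}} . \tag{2}$$
Thus the Hessian is positive definite, and $F'^2/F''\le r(1-\delta)/\delta\le m$.

Finally, use affine coordinates in which a simplex or box agrees near the origin with the positive orthant. For small $x$, the maximizer is the rescaled Dirichlet density proportional to
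$$\Big(1-\sum_i\frac{a_i}{(m+p)x_i}\Big)_+^r .$$
Therefore, near the vertex,
$$F(x)=-\sum_i\log x_i+\text{const}. \tag{3}$$
This gives $\vartheta=m$ and $\kappa\ge1$. ∎

## Appendix B

We prove Proposition 2. The regularized value function $V$ of $\pi$ satisfies
$$V(s)\ge\mathbb E_{a\sim\rho,\,\omega}\big[R(s,a)+\gamma V(f(s,a,\omega))\big]+\alpha\mathcal H^\eta(\rho) \tag{4}$$
for every density $\rho$, with equality at $\rho=\pi(s,\cdot)$.

Run $\pi$ and $\pi^\circ$ from the same state, with the same environment noise and independent action randomness. For $0<\lambda<1$ put
$$(s_t^\lambda,a_t^\lambda)=(1-\lambda)(s_t,a_t)+\lambda(s_t^\circ,a_t^\circ).$$
This sequence obeys the affine dynamics. Given the past and $a_t^\circ$, the action $a_t^\lambda$ has entropy $\mathcal H^\eta(\pi(s_t,\cdot))+m\log(1-\lambda)$.

Apply (4) at $s_t^\lambda$ with this conditional law, and sum with weights $\gamma^t$. Subtract the corresponding equality for $\pi$. The entropies of $\pi$ cancel, and concavity of $R$ leaves
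$$0\ge\lambda\big(J(\pi^\circ)-J(\pi)\big)+\frac{m\alpha\log(1-\lambda)}{1-\gamma}.$$
Divide by $\lambda$ and let $\lambda\to0$.

For equality, take one state, $\mathbb A=[0,1]^m$ and $R(a)=-\sum_ia_i$. By (3) and convexity of $F$, the optimal mean is $(\alpha,\dots,\alpha)$ whenever $\alpha<1/(m+p)$. ∎

## Appendix C

We prove the upper bound in Proposition 3. By Appendix A, we may assume $r>1$. The next lemma says that the deficit in Borell's inequality is log-convex in the exponent.

**Lemma 2.** *Let $g$ be log-concave and compactly supported in $[0,\infty)$. Put $M_j=\int_0^\infty t^jg(t)\,dt$ and*
$$N(j)=jM_{j-1}^2-(j-1)M_{j-2}M_j,\qquad j>1 .$$
*Then $0\le N(j)\le M_{j-1}^2$, and $N$ is log-convex.*

*Proof.* The upper bound is Cauchy–Schwarz. For the other claims, convolve with a narrow Gaussian and pass to the limit. We may thus assume $g=e^{-U}$ with $U$ smooth and convex. Integration by parts and symmetrization give
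$$N(j)=\frac12\int_0^\infty\!\!\int_0^\infty(xy)^{j-1}(x-y)\big(U'(x)-U'(y)\big)g(x)g(y)\,dx\,dy .$$
This is the Mellin transform of a nonnegative measure, so Hölder's inequality gives log-convexity. ∎

For any affine $z$, the marginal of $e^{\lambda z}1_{\mathbb A}$ along $t$ is log-concave by Prékopa's theorem. Lemma 2 gives
$$(r-1)\,\mathbb E[e^{\lambda z}/t]\;\mathbb E[te^{\lambda z}]\le r\,(\mathbb Ee^{\lambda z})^2. \tag{5}$$
The measure $\mu$ is log-concave. Hence, for absolute constants $c_0,C$, every centered affine $z$ satisfies
$$(\mathbb Ee^{\lambda z})^2\le1+C\lambda^2\|z\|^2\qquad\text{when }|\lambda|\,\|z\|\le c_0. \tag{6}$$

**Step 1: a crude bound.** Let $\|w\|=1$. By (1), $|c|\le\sqrt v\le1$. Jensen's inequality under $t\,d\mu$ gives $\mathbb E[te^{\lambda w}]\ge e^{-|\lambda|}$.

Using (5) and (6) with $\lambda=\pm c_0$, we obtain $(r-1)\mathbb E[|w|^3/t]\lesssim r$. Also $Pc^2\le1$ and $P\asymp r$. Hence
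$$|T(w)|\lesssim r\|w\|^3,\qquad\frac{|F'''|}{2(F'')^{3/2}}\lesssim\delta^{-3/2}. \tag{7}$$
This settles the case $\delta\ge1/e$. From now on assume $\delta<1/e$, and put
$$L=\log(1/\delta),\qquad\omega=\sqrt{\delta^{-2/r}-1}.$$
Then $v\asymp1/r$ and $\omega^2\ge2L/r\ge2/r$.

**Step 2: the cancellation.** Define $\delta_-=r-(r-1)\mathbb E[1/t]$. Using $Pv=1-\delta$, we find
$$(r-1)\mathbb E[(t-1)^3/t]=\delta_--\delta-\delta v-v,\qquad3Pv^2-2P^2v^3=v(1+\delta-2\delta^2).$$
Therefore
$$T(t-1)=\delta_--\delta-2v\delta^2. \tag{8}$$
Since $z$ is orthogonal to $1$ and $t$, we have $\mathbb E[(t-1)^2z/t]=\mathbb E[z/t]$. Polarizing the cubic bound in (7) controls the terms of degree at least two in $z$. Thus
$$T(w)=\beta^3(\delta_--\delta-2v\delta^2)+3\beta^2(r-1)\mathbb E[z/t]+O\big(r|\beta|\sqrt v\,\zeta^2+r\zeta^3\big). \tag{9}$$

**Step 3: the first coefficient.** We show that
$$|\delta_--\delta|\lesssim\delta\omega. \tag{10}$$
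Apply Lemma 2 to the section function along $t$, normalized so that $M_{r-1}=M_r=1$. Then
$$N(r)=\delta_-\in[0,1],\qquad N(r+1)=d:=(1+v)\delta,\qquad N(r+j)\le(\mathbb Et^j)^2 .$$

The convex function $\varphi(j)=\log\mathbb E(G_r/r)^j$ vanishes at $0$ and $1$. It satisfies $\varphi''(j)\le2/(r+j)$ when $r+j\ge1$. Taylor's formula at $0$ and at $1$ gives $\varphi(k),\varphi(1-k)\le2k^2/r$ for $1\le k<r$.

By Lemma 1(a), both $N(r+k)$ and $N(r+1-k)$ are at most $e^{4k^2/r}$. Log-convexity, with continuity at $k=r$, now gives
$$\delta_-\le d^{1-1/k}e^{4k/r},\qquad d\le\delta_-^{1-1/k}e^{4k/r}\qquad(1\le k\le r).$$

If $L\ge r/4$, take $k=r$. Then $\delta_-\lesssim\delta e^{L/r}$ and $e^{L/r}\asymp\omega\gtrsim1$, which proves (10).

If $L<r/4$, take $k=\sqrt{rL}\in[2,r]$. The two inequalities give $|\log(\delta_-/d)|\le10\sqrt{L/r}$, and $0\le\log(d/\delta)\le1/r$. Thus $|\delta_--\delta|\lesssim\delta\sqrt{L/r}$, which again proves (10).

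**Step 4: the second coefficient.** With $(t',z')$ an independent copy of $(t,z)$, put
$$B(\lambda)=\frac{r-1}2\,\mathbb E\Big[\frac{(t-t')^2}{tt'}e^{\lambda(z+z')}\Big].$$
This function is convex, with $B(0)=1-\delta_-$ and $B'(0)=(r-1)\mathbb E[z/t]$. Inequality (5) says exactly that $B(\lambda)\le(\mathbb Ee^{\lambda z})^2$. By (6),
$$\lambda B'(0)\le\delta_-+C\lambda^2\zeta^2\qquad(|\lambda|\zeta\le c_0).$$
If $\zeta>0$, choose $\lambda=\pm c_0\sqrt{\delta_-}/\zeta$, as in the usual proof of Glaeser's inequality. Together with (10), this gives
$$(r-1)|\mathbb E[z/t]|\lesssim\zeta\sqrt{\delta(1+\omega)}. \tag{11}$$

**Step 5: conclusion.** Normalize $\beta^2v\delta+\zeta^2=1$, so that $|\beta|\lesssim\sqrt{r/\delta}$ and $\zeta\le1$. Insert (9)–(11) into (2). Since $1+\omega\lesssim r\omega^2$,
$$\frac{|F'''|}{2(F'')^{3/2}}\lesssim\omega\sqrt{\frac r\delta}+\sqrt{\frac{1+\omega}\delta}\lesssim\omega\sqrt{\frac r\delta}.$$
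By (1), the square of the right side is at most $(r+m)[(1+m/r)^{2/r}-1]$. Moreover, $\delta<1/e$ forces $r\le m$. Combining the two cases,
$$\kappa^2\lesssim1+m\big[(1+m/r)^{2/r}-1\big].$$
Multiplication by $\vartheta\le m$ completes the proof. ∎

## Appendix D

We prove the lower bound in Proposition 3 on the simplex $\{a\ge0:\sum_ia_i\le1\}$. Put $\rho=m/r$. Since $\vartheta=m$, we need
$$\kappa^2\gtrsim1+m[(1+\rho)^{2/r}-1].$$
The right side is at most $1+\rho[(1+\rho)^2-1]$. So for bounded $\rho$, the inequality $\kappa\ge1$ suffices. Assume that $\rho$ exceeds a large absolute constant.

For $0<b<1$, let $\ell$ be the multiple of $u=1-(1-b)\sum_ia_i$ with $\int\ell^r=1$. It is positive on $\mathbb A$, so $F$ is smooth near the corresponding mean. Formulas (2) and (8) therefore apply even when $r=1$.

The moments $M_j=\int_b^1u^j(1-u)^{m-1}du$ satisfy
$$(j+m)M_j=jM_{j-1}+b^j(1-b)^m .$$
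Put $\phi(b)=b^r(1-b)^m$ and
$$\bar u=\frac{M_r}{M_{r-1}},\quad y=\frac b{\bar u}<1,\quad\Delta=\frac1y-1,\quad\tau=\frac{\phi(b)}{M_r},\quad\xi=1-\frac{ry}p .$$
The recurrence at $j=r$, $r+1$ and $r-1$ gives, respectively,
$$\bar u=\frac r{r+m-\tau},\qquad\delta=\frac{r(1+\tau\xi)}{r+m-\tau\xi},\qquad\delta_-=\frac{r(1+\tau\Delta)}{r+m-\tau}. \tag{12}$$

**Choice of $b$.** The function $\phi$ increases up to $b_0=r/(r+m)$. Since $M_r\le\mathrm B(r+1,m)$, Stirling's formula gives
$$\tau\gtrsim\frac m{\sqrt r}\,\frac{\phi(b)}{\phi(b_0)}. \tag{13}$$
At $b=b_0$ we have $\xi\ge1-y=\tau/(r+m)$, so $\tau\xi\gtrsim\rho$. As $b\to0$, $\tau\xi\to0$. We can therefore choose $b\in(0,b_0)$ with $\tau\xi=1$. Then
$$\delta=\frac{2r}{r+m-1}\le\frac12,\qquad\frac1{3r}\le v\le\frac1r .$$

**Size of $\Delta$.** The variable $t-y$ is nonnegative and log-concave. Lemma 1(a), with shape one, gives $\xi\ge1-y\ge\sqrt v\ge(3r)^{-1/2}$.

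Also $yb_0\le b\le b_0$, because $\bar u\ge b_0$. By Bernoulli's inequality,
$$\frac{\phi(b)}{\phi(b_0)}\ge y^r\Big(1+\frac{1-y}\rho\Big)^m\ge\big(y(2-y)\big)^r=\Big(1+\frac{\Delta^2}{1+2\Delta}\Big)^{-r}\ge(1+3\Delta^2)^{-r/2}.$$
Now (13) and $\tau\xi=1$ imply $(1+3\Delta^2)^{r/2}\gtrsim\rho$. As $\rho$ is large,
$$\Delta\ge\frac{10}{\sqrt r},\qquad\Delta^2\gtrsim(1+\rho)^{2/r}-1. \tag{14}$$

**The third derivative.** We have $\tau=1/\xi\ge1$ and $\xi=(\Delta+1/p)/(1+\Delta)$. Thus (12) and (14) give
$$\frac{\delta_-}\delta-1\ge\frac12\Big(\frac\Delta\xi-1\Big)=\frac{\Delta^2-1/p}{2(\Delta+1/p)}\ge0.45\,\Delta .$$
Since $2v\delta\le\Delta/10$, equation (8) gives $T(t-1)\ge\delta\Delta/3$. Take $w=t-1$ in (2), and use $Pv\le1$ and $v\le1/r$:
$$\kappa\ge\frac\Delta6\sqrt{\frac r\delta}\ge\frac\Delta6\sqrt{\frac m2}.$$
Together with (14) and $\kappa\ge1$, this is the required bound. ∎

## Appendix E

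We prove Proposition 4. For its first assertion, the lower bound is in Proposition 1. It remains to show $\kappa\lesssim1$ for $\mathbb A=[-1,1]^m$ and $r>1$.

**A formula for the conjugate.** The supremum over directions of $|F'''|/(F'')^{3/2}$ is the same for $F$ at $x$ and for its Legendre conjugate $F^*$ at $\theta=\nabla F(x)$. We claim that
$$F^*(\theta)=\max_\tau\Big\{\tau+\log\int_{\mathbb A}(u/p)_+^p\Big\},\qquad u=p+\theta\cdot a-\tau .$$
For any density $\pi$, take $\tau=\mathbb E_\pi\theta\cdot a$. Hölder's inequality gives $\mathcal H^\eta(\pi)\le\log\int(u/p)_+^p$, which proves one direction. At a maximizing $\tau$, stationarity gives $\mathbb E_\pi u=p$ for $\pi\propto u_+^r$, and this density attains equality.

Let $\Lambda(\theta)=\log\int_{\mathbb A}e^{\theta\cdot a}$. Draw $a$ from the Gibbs density $e^{\theta\cdot a-\Lambda(\theta)}$, and let $\rho_\theta$ be the density of $\theta\cdot a-G_{p+1}$, with independent summands. Substituting $e^\tau=e^{p+\theta\cdot a-u}$ yields
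$$F^*(\theta)=\Lambda(\theta)+\log\max\rho_\theta+\text{const}. \tag{15}$$
The variance of $\rho_\theta$ is $\sigma^2=p+1+\sum_in_i$, where
$$n_i=1-\frac{\theta_i^2}{\sinh^2\theta_i}\le\min(1,\theta_i^2/3),\qquad n_i\asymp\min(1,\theta_i^2).$$

**Large $\sigma$.** Let $\chi(\theta_i,s)$ be the characteristic function of the centered variable $X_i=\theta_i(a_i-\mathbb Ea_i)$. Using $\sin^2x\le x^2/(1+x^2/3)$,
$$|\chi(\theta_i,s)|^2=\frac{1+\sin^2(\theta_is)/\sinh^2\theta_i}{1+s^2}\le\frac1{1+n_is^2}\le(1+s^2)^{-n_i}. \tag{16}$$
We also have
$$(1+|\theta_i|)^j\,|\partial_{\theta_i}^j\chi|\lesssim s^2(1+|s|),\qquad j=1,2,3. \tag{17}$$

To see (17), write $\chi=1+\mathbb E[e^{isX_i}-1-isX_i]$. The variable $Z=(1+|\theta_i|)(a_i-\mathbb Ea_i)$ has moments bounded uniformly in $\theta_i$. For $j=2,3,4$, the $j$th derivative of $\log(\sinh\theta_i/\theta_i)$ is $O((1+|\theta_i|)^{-j})$. So the $j$th derivatives of $X_i$ and of the log Gibbs density are $O((1+|Z|)(1+|\theta_i|)^{-j})$ for $j\le3$. Differentiating under the integral gives (17). Since $\chi$ is even in $\theta_i$, the bound for $j=1$ improves by a factor $\min(1,|\theta_i|)\asymp\sqrt{n_i}$.

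Fix $h$ with $D^2\Lambda(\theta)[h,h]=1$, so that $\sum_ih_i^2(1+|\theta_i|)^{-2}\asymp1$. Center the law $\rho_{\theta+\lambda h}$, rescale it by the fixed number $\sigma$, and call the resulting density $\rho(\lambda,y)$.

At frequency $s=\xi/\sigma$, the preceding bounds and Cauchy–Schwarz give
$$\sum_i|h_i^j\partial_{\theta_i}^j\chi|\lesssim\sigma^{-1}(1+|\xi|)^3,\qquad j=1,2,3.$$
The Gamma factor has modulus $(1+s^2)^{-(p+1)/2}$. By (16), the product of all factors, with at most three of the $\chi$'s omitted, is bounded by
$$(1+\xi^2/\sigma^2)^{-(\sigma^2-3)/2}\le(1+\xi^2/100)^{-25}\qquad(\sigma\ge10).$$
Leibniz's rule and Fourier inversion now show that $\rho$ is $C^3$ near $\lambda=0$. At $\lambda=0$, every partial derivative of order at most three that involves $\lambda$ is $O(1/\sigma)$, uniformly in $y$.

As $\sigma\to\infty$, Lyapunov's central limit theorem applies uniformly, after splitting $G_{p+1}$ into pieces of bounded shape. The same dominating function shows that $\rho(0,\cdot)$ converges to the standard Gaussian density, uniformly with three derivatives.

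For large $\sigma$, its maximum is therefore uniformly nondegenerate, and it is unique by log-concavity. By implicit differentiation, the second and third derivatives of $\log\max_y\rho(\lambda,y)$ at $\lambda=0$ are $O(1/\sigma)$. Also $|D^3\Lambda[h,h,h]|\lesssim1$ by log-concavity. Equation (15) thus bounds the self-concordance ratio by an absolute constant whenever $\sigma\ge\sigma_0$, for some absolute $\sigma_0$.

**Bounded $\sigma$.** By (7), it suffices to bound $\delta$ away from zero when $\sigma\le\sigma_0$. Suppose instead that $\delta\to0$ along a sequence of such instances, in arbitrary dimensions. We may assume $r\to r_\infty\in[1,\sigma_0^2]$.

The optimal policy satisfies $\mathbb E_\pi u=p$ and $\mathbb E_\pi t=1+v$, so $u=Pt$. Under $\mu$, therefore,
$$\mathbb Eu=P\to r_\infty,\qquad\mathbb Eu^2=Pp\to r_\infty(r_\infty+1).$$
The density of $u$ under $\mu$ is proportional to $u^{r-1}e^{-u}f(u)$ on $(0,\infty)$. Here $f$ is the Gibbs density of $u$, which is log-concave with variance at most $\sigma_0^2$.

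Log-concave densities with convergent means and convergent positive variances have a subsequence converging almost everywhere and in all moments. The limit here is $u^{r_\infty-1}$ times a log-concave function. By the equality case of Lemma 1(a), it is the density of $G_{r_\infty}$. Hence suitable multiples of $f$ converge to $1$ almost everywhere on $(0,\infty)$.

However, $\max f\ge1/(\sqrt{12}\,\sigma_0)$. So $f$ falls to half its maximum within distance $7\sigma_0$ on each side of its mode. By log-concavity, it changes by a factor of at least two between any two points that are $7\sigma_0$ or more apart on the same side of the mode. Choose three points of convergence at mutual distance at least $7\sigma_0$. Two of them lie on the same side, a contradiction. This proves the first assertion.

**Polytopes with $\eta>2$.** Now $0<r<1$. Let $\ell_0$ be a positive multiple of the distance to a facet hyperplane. The top left entry of $D^2\Phi(\ell_0+b)$ is $r\int(\ell_0+b)^{r-1}$. For small $b>0$,
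$$\int\ell_0^{r-1}-\int(\ell_0+b)^{r-1}\ge(1-2^{r-1})\int_{\ell_0<b}\ell_0^{r-1}\ge c_{\mathbb A,r}\,b^r$$
with $c_{\mathbb A,r}>0$. So $D^2\Phi$ is not locally Lipschitz.

If $\kappa$ were finite, mollification and polarization would show that $D^2F$ is locally Lipschitz. The same would then hold for the Hessian of $\Psi(y_0,y)=\eta^{-1}y_0^\eta e^{F(y/y_0)/r}$. It would therefore hold for $D^2\Phi=(D^2\Psi\circ\nabla\Phi)^{-1}$, a contradiction. ∎

## Appendix F

We prove Proposition 5, using the cone construction of Güler (1996) and Bubeck and Eldan (2019). Let $N=\eta/(1-\eta)$, and first suppose $N\ge m+1$. For $\ell>0$ on $\mathbb A$, put $I_j=\int_{\mathbb A}\ell^{-j}$ and $W(\ell)=\log I_N$. Then
$$\Gamma(j)I_j=\int_{\mathcal C}y_0^{j-m-1}e^{-\ell(y)}\,dy. \tag{18}$$

**Self-concordance.** By (18), $W$ is, up to a constant, the log-Laplace transform of a log-concave measure. It blows up at the boundary of its domain, because $N\ge m$.

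Every centered real log-concave variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ (Bubeck and Eldan, 2019, Lemma 2). So $W$ is self-concordant with $\kappa\le1$. Conjugation preserves this property and the blow-up at the boundary (Nesterov and Nemirovskii, 1994, Section 2.4). Thus both hold for
$$W^*(y)=\sup_\ell\{-\ell(y)-W(\ell)\},\qquad y\in\operatorname{int}\mathcal C .$$

For a density $\pi$ with mean $x$, Hölder's inequality gives $\mathcal H^\eta(\pi)\le N\log\ell(x)+W(\ell)$. At the maximizing $\ell$ for $y=(1,x)$, the density $N\ell^{-N-1}/I_N$ has mean $x$ and attains equality. Optimizing over the scale of $\ell$ shows that $F_\eta(x)=W^*(1,x)+\text{const}$. So $F_\eta$ is a smooth barrier with $\kappa\le1$.

**The first-order inequality.** Let $\mathbf 1$ be the constant affine function, and put $\varrho=I_NI_{N+2}/I_{N+1}^2$. Duality of the Hessian norms gives
$$\sup_h\frac{F'^2}{F''}=\min_{\lambda\in\mathbb R}D^2W[\ell-\lambda\mathbf 1,\ell-\lambda\mathbf 1]=N-\frac N{(N+1)\varrho-N}.$$
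Slice (18) by the level sets of $\ell$. This shows that $I_j$ is a fixed multiple of the integral of $y_0^{j-m-1}$ over the $m$-dimensional convex body $\mathcal C\cap\{\ell=1\}$. Lemma 1(b), with $r=N-m$, gives
$$\varrho\le\frac{N(N-m+1)}{(N+1)(N-m)}.$$
Substitution yields $\vartheta\le m$.

At the centroid of $\mathbb A$, the function $\ell$ is constant. Inverting $D^2W$ there gives $D^2F_\eta=\eta\Sigma^{-1}$, where $\Sigma$ is the covariance of the uniform measure. So different indices give different Hessians.

**Smaller indices.** For $0<\eta<1$, the functional $\|\pi\|_\eta$ is concave on nonnegative functions. Hence $e^{-F_\eta(x)/N}$, its supremum at mean $x$, is concave in $x$. If $F_\eta$ were a self-concordant barrier, its parameter would therefore be at most $N$.

When $\eta<1-\frac1{m+1}$, we have $N<m$. This is impossible on a simplex or a box, where every self-concordant barrier has parameter at least $m$ (Nesterov and Nemirovskii, 1994, Proposition 2.3.6). ∎
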